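\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[onehalfspacing]{setspace}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{assumption}{Assumption}

\title{A Short Proof of Monotone Comparative Statics\\ in the Calvert-Wittman Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Rodr\'{\i}guez and Zambrano about two policy-motivated candidates who have strictly concave payoffs and commit to platforms on an interval. Under their strict single crossing and strict log supermodularity assumptions, a smallest and a largest equilibrium exist, and the expected policy in each is non-decreasing in both ideal policies. The proof rests on the observation that the candidates share one best response correspondence, which under these assumptions is jointly monotone in the ideal policy and the opponent's platform over the whole unit square.
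\end{abstract}

\section{Introduction}

In the model of Wittman (1977) and Calvert (1985), candidates care about the policy that is enacted and are unsure where the median voter stands. Each trades a better platform against a better chance of winning, and the equilibrium platforms stay apart (see, e.g., Roemer, 1997). A candidate on the left who moves to the right wins more often, so the move can shift the expected policy to the left. It is therefore not obvious that expected policy follows the preferences of the candidates.

Rodr\'{\i}guez and Zambrano (2021), henceforth RZ, proved that it does in the smallest and the largest equilibrium, given commitment, strictly concave payoffs, and two complementarity assumptions recalled below. This is their Corollary 1, which they identify as their main comparative statics result. We know of no proof other than theirs. It contains four monotonicity arguments for best responses, one for each candidate and each variable. It applies Tarski's theorem on a square that moves with the ideal policies, uses a partial convergence lemma to compare equilibria across such squares, and ends with a concavity argument for each candidate.

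The intuition behind our shorter proof is that the labels `left' and `right' play no role. A best response depends on two numbers, the candidate's ideal policy and the opponent's platform. If it fell when these numbers rose, the points involved could be ordered in only two ways, and those are exactly the two orderings that the assumptions cover. One chain of inequalities rules out both. Best responses are thus monotone everywhere, and a single supremum in $[0,1]$ produces the largest equilibrium together with its comparative statics. The partial convergence lemma drops out, no fixed point theorem has to be quoted, and nothing is proved separately for the two candidates.

The ingredients have well-known sources. The plan of combining monotone best responses with concavity is RZ's, and our two lemmas are versions of their Lemma 1 and Theorem 2, proved here in full. Deducing monotone selections from strict single crossing goes back to Milgrom and Shannon (1994). The supremum argument is Tarski's (1955), and its use for finding and comparing extreme equilibria follows Topkis (1979), Vives (1990) and Milgrom and Roberts (1990, 1994). Composing the two reaction functions is a familiar device from duopoly theory.\footnote{Ashworth and Bueno de Mesquita (2006) present monotone methods for models of politics.}

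Section \ref{setting} states the model and the results, and Section \ref{conclusions} offers closing remarks. The proofs are collected in Section \ref{proofs}.

\section{Setting}\label{setting}

The model and the assumptions are those of RZ. Platforms and ideal policies belong to $T=[0,1]$. A candidate with ideal policy $t$ receives $u(x,t)$ when $x$ is enacted, where $u$ is continuous and $u(\cdot,t)$ is strictly concave with its maximum at $t$. In particular, $u(\cdot,t)$ rises strictly up to $t$ and falls strictly afterwards.

The median voter's ideal policy has a continuous distribution function $F$ with full support on $T$. Platform $x$ defeats platform $y$ with probability
\[
P(x,y)=\begin{cases}
F\left(\frac{x+y}{2}\right) & \text{if } x<y,\\
\frac12 & \text{if } x=y,\\
1-F\left(\frac{x+y}{2}\right) & \text{if } x>y.
\end{cases}
\]
This probability is positive, and on either side of $y$ it grows as $x$ moves toward $y$. Write $D_t(x,y)=u(x,t)-u(y,t)$ for the gain from winning. The expected payoff and the \emph{expected policy} are
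\begin{equation}\label{def}
U_t(x,y)=u(y,t)+P(x,y)D_t(x,y),\qquad \pi(x,y)=y+P(x,y)(x-y).
\end{equation}
Since $P(y,x)=1-P(x,y)$, both are symmetric in $x$ and $y$.

In the next two assumptions all variables range over $T$.

\begin{assumption}[Strict Single Crossing Property, SSCP]
Whenever $t\le x<x'<y<y'\le t'$,
\begin{align*}
U_t(x',y)\ge U_t(x,y)&\ \Rightarrow\ U_t(x',y')>U_t(x,y'),\\
U_{t'}(x',y)\ge U_{t'}(x',y')&\ \Rightarrow\ U_{t'}(x,y)>U_{t'}(x,y').
\end{align*}
\end{assumption}

\begin{assumption}[Strict Log Supermodularity, SLS]
Whenever $t<t'\le x<x'<y$ or $y<x<x'\le t<t'$,
\[
\frac{D_{t'}(x',y)}{D_{t'}(x,y)}>\frac{D_t(x',y)}{D_t(x,y)}.
\]
\end{assumption}

The two lines of SSCP are one implication, written for two orderings. For points $y<y'<x<x'\le t$, the second line reads $U_t(y',x)\ge U_t(y',x')\Rightarrow U_t(y,x)>U_t(y,x')$. Taking its contrapositive and using the symmetry of $U_t$, we see that SSCP says
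\begin{equation}\label{sc}
\begin{gathered}
U_t(x',y)\ge U_t(x,y)\ \Rightarrow\ U_t(x',y')>U_t(x,y')\\
\text{whenever}\quad t\le x<x'<y<y'\quad\text{or}\quad y<y'<x<x'\le t.
\end{gathered}
\end{equation}

\subsection{The common best response correspondence}

Candidates $l$ and $r$, with ideal policies $t_l$ and $t_r$, simultaneously commit to platforms. RZ take $t_l<t_r$; we allow any $(t_l,t_r)\in T^2$. By the symmetry of $U_t$, the best responses of either candidate are given by
\[
\varphi_t(y)=\operatorname*{arg\,max}_{x\in T}\,U_t(x,y)=\operatorname*{arg\,max}_{x\in T}\,P(x,y)D_t(x,y).
\]

\begin{lem}\label{between}
The set $\varphi_t(y)$ is non-empty and compact. Its elements lie weakly between $t$ and $y$, and they differ from $y$ unless $y=t$.
\end{lem}

The central step comes next. Pairs are ordered coordinatewise throughout.

\begin{prop}\label{mono}
Under SSCP and SLS, if $(t,y)\le(t',y')$ are distinct points of $T^2$, then no element of $\varphi_t(y)$ exceeds an element of $\varphi_{t'}(y')$.
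\end{prop}

In particular, $\overline{\varphi}_t(y)=\max\varphi_t(y)$ and $\underline{\varphi}_t(y)=\min\varphi_t(y)$ are non-decreasing in $(t,y)$ on all of $T^2$, even as the opponent passes from one side of the candidate to the other.

\subsection{The largest and smallest equilibria}

The set of pure strategy Nash equilibria is
\[
E(t_l,t_r)=\{(x,y)\in T^2:\ x\in\varphi_{t_l}(y),\ y\in\varphi_{t_r}(x)\}.
\]

\begin{prop}\label{extreme}
Under SSCP and SLS, $E(t_l,t_r)$ has a largest and a smallest element. Both coordinates of each are non-decreasing in $(t_l,t_r)\in T^2$.
\end{prop}

This contains Proposition 2 and Theorem 1 of RZ. It also records how each platform responds to the \emph{opponent's} ideal policy, which is needed below.

\subsection{Comparative statics of the expected policy}

Although $\pi$ need not be monotone, a deviation from a best response in the direction of the opponent always carries the expected policy in the same direction. Neither SSCP nor SLS is needed for this.

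\begin{lem}\label{policy}
Let $x\in\varphi_t(y)$ and $z\in T$. If $x\le y$ and $z>x$, then $\pi(z,y)>\pi(x,y)$. If $x\ge y$ and $z<x$, then $\pi(z,y)<\pi(x,y)$.
\end{lem}

In view of Lemma \ref{between}, this contains Theorem 2 of RZ. Its conclusions do not mention $t$, so we can apply it without knowing which candidate holds which platform.

Denote by $\overline{\pi}^*(t_l,t_r)$ and $\underline{\pi}^*(t_l,t_r)$ the values of $\pi$ at the largest and the smallest element of $E(t_l,t_r)$.

\begin{thm}\label{main}
Under SSCP and SLS, $\overline{\pi}^*$ and $\underline{\pi}^*$ are non-decreasing in $(t_l,t_r)\in T^2$.
\end{thm}

Corollary 1 of RZ is the case in which $t_l<t_r$ and one ideal policy changes at a time.

RZ contrast this with the model without commitment, where the platforms are the ideal policies themselves. Their example takes $F$ triangular, so that $F(m)=2m^2$ for $m\le\frac12$. Then $\pi(0,0.6)=0.492>0.472=\pi(0.2,0.6)$, and the expected policy falls when $t_l$ rises from $0$ to $0.2$.

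\section{Conclusions}\label{conclusions}

The theorem of RZ reduces to two facts. Under SSCP and SLS, the common best response is monotone on the unit square, and this orders the extreme equilibria. Under strict concavity, ordered equilibria have ordered expected policies, whatever ideal policies gave rise to them. As the proof of Theorem \ref{main} shows, the second fact uses neither complementarity assumption. Any other conditions that order the equilibrium platforms in this model will therefore order the expected policies as well.

\section{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Ashworth, Scott and Ethan Bueno de Mesquita (2006), ``Monotone Comparative Statics for Models of Politics,'' American Journal of Political Science 50, 214-231.

Calvert, Randall (1985), ``Robustness of the Multidimensional Voting Model: Candidate Motivations, Uncertainty, and Convergence,'' American Journal of Political Science 29, 69-95.

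Milgrom, Paul and John Roberts (1990), ``Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities,'' Econometrica 58, 1255-1277.

Milgrom, Paul and John Roberts (1994), ``Comparing Equilibria,'' American Economic Review 84, 441-459.

Milgrom, Paul and Chris Shannon (1994), ``Monotone Comparative Statics,'' Econometrica 62, 157-180.

Rodr\'{\i}guez, Francisco and Eduardo Zambrano (2021), ``Monotone Comparative Statics in the Calvert-Wittman Model,'' arXiv:2107.07910, version dated December 2021.

Roemer, John (1997), ``Political-Economic Equilibrium When Parties Represent Constituents: The Unidimensional Case,'' Social Choice and Welfare 14, 479-502.

Tarski, Alfred (1955), ``A Lattice-Theoretical Fixpoint Theorem and Its Applications,'' Pacific Journal of Mathematics 5, 285-309.

Topkis, Donald (1979), ``Equilibrium Points in Nonzero-Sum $n$-Person Submodular Games,'' SIAM Journal on Control and Optimization 17, 773-787.

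Vives, Xavier (1990), ``Nash Equilibrium with Strategic Complementarities,'' Journal of Mathematical Economics 19, 305-321.

Wittman, Donald (1977), ``Candidates with Policy Preferences: A Dynamic Model,'' Journal of Economic Theory 14, 180-189.

\endgroup

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma \ref{between}]
The objective $P(x,y)D_t(x,y)$ is continuous in $x$, because the bounded factor $P$ can jump only at $x=y$, where $D_t$ vanishes. Hence $\varphi_t(y)$ is non-empty and compact.

If $y=t$, the objective is zero at $t$ and negative elsewhere. If $y\ne t$, it is positive at $t$. A maximizer $x$ then has $D_t(x,y)>0$, so it lies strictly on the same side of $y$ as $t$. It cannot lie beyond $t$, since moving to $t$ would raise both factors.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mono}]
Suppose that $x<x'$, with $x'\in\varphi_t(y)$ and $x\in\varphi_{t'}(y')$. By Lemma \ref{between},
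\[
\min\{t',y'\}\le x<x'\le\max\{t,y\}.
\]
As $t\le t'$ and $y\le y'$, the two ends of this chain must be $t'$ and $y$, or else $y'$ and $t$. In the first case $y\ne t$, so $x'\ne y$. In the second $y'\ne t'$, so $x\ne y'$. Thus
\[
t\le t'\le x<x'<y\le y'\qquad\text{or}\qquad y\le y'<x<x'\le t\le t'.
\]
In either ordering the four gains below are positive, and SLS and the optimality of $x'$ give
\[
\frac{D_{t'}(x',y)}{D_{t'}(x,y)}\ \ge\ \frac{D_t(x',y)}{D_t(x,y)}\ \ge\ \frac{P(x,y)}{P(x',y)},
\]
with the first inequality strict if $t<t'$. By \eqref{def}, $U_{t'}(x',y)\ge U_{t'}(x,y)$, again strictly if $t<t'$. It follows that $U_{t'}(x',y')>U_{t'}(x,y')$: if $y=y'$ then $t<t'$, and if $y<y'$ then \eqref{sc} applies with ideal policy $t'$. This contradicts $x\in\varphi_{t'}(y')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{extreme}]
By Proposition \ref{mono}, the map $h=\overline{\varphi}_{t_l}\circ\overline{\varphi}_{t_r}$ from $T$ to $T$ is non-decreasing. The set $A=\{x\in T:x\le h(x)\}$ contains $0$. Put $\overline{x}=\sup A$ and $\overline{y}=\overline{\varphi}_{t_r}(\overline{x})$. Every $x\in A$ satisfies $x\le h(x)\le h(\overline{x})$, so $\overline{x}\le h(\overline{x})$. Applying $h$ shows that $h(\overline{x})\in A$. Hence $h(\overline{x})=\overline{x}$, and $(\overline{x},\overline{y})\in E(t_l,t_r)$.

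Now let $(x,y)\in E(s_l,s_r)$ for any $(s_l,s_r)\le(t_l,t_r)$. By Proposition \ref{mono},
\[
y\le\overline{\varphi}_{t_r}(x)\qquad\text{and}\qquad x\le\overline{\varphi}_{t_l}(y)\le h(x).
\]
So $x\in A$, and therefore $(x,y)\le(\overline{x},\overline{y})$. Taking $(s_l,s_r)=(t_l,t_r)$ shows that $(\overline{x},\overline{y})$ is the largest equilibrium, and the general case shows that the largest equilibrium is non-decreasing in the ideal policies. For the smallest, replace $\overline{\varphi}$, $\sup$ and $0$ by $\underline{\varphi}$, $\inf$ and $1$, and reverse the inequalities.
\end{proof}

\begin{proof}[Proof of Lemma \ref{policy}]
If $x=y$, both claims follow from \eqref{def} and $P>0$. Otherwise $D_t(x,y)>0$ by Lemma \ref{between}, and in both claims $z=y+\lambda(x-y)$ for some $\lambda<1$. By \eqref{def},
\[
\pi(z,y)-\pi(x,y)=(y-x)\left[P(x,y)-\lambda P(z,y)\right],
\]
so it suffices to show that the bracket is positive. This is clear for $\lambda\le0$. For $0<\lambda<1$, the optimality of $x$ and strict concavity give
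\[
P(x,y)D_t(x,y)\ \ge\ P(z,y)D_t(z,y)\ >\ \lambda P(z,y)D_t(x,y),
\]
and we divide by $D_t(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{extreme}, it suffices to show that $\pi(x,y)\le\pi(x',y')$ whenever $(x,y)\le(x',y')$ are equilibria, each for some pair of ideal policies. We may assume that $x\le y$ and $x'\le y'$: sorting each profile only renames its candidates, and it preserves both $\pi$ and the order between the two profiles. Then
\[
\pi(x,y)\ \le\ \pi(x',y)=\pi(y,x')\ \le\ \pi(y',x')=\pi(x',y'),
\]
by Lemma \ref{policy} applied first to the best response $x$ against $y$, and then to the best response $y'$ against $x'$.
\end{proof}

\end{document}
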